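# Certified Removal of Lists from Constrained Horn Clauses: A Strict Hierarchy of Difference Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Fioravanti, Pettorossi and Proietti remove Algebraic Data Types (ADTs) from Constrained Horn Clauses by fold/unfold rules and difference predicates. They give two conditions which certify that a refutation of the transformed clauses is genuine. We prove lower bounds for every strategy that certifies by these conditions and uses their rules, with totality and functionality read off the modes of the predicates.

We study goals on the length of the result of *pipeline programs*, in which each function passes one list through a fixed sequence of calls and changes its length by a constant. Each such function has a rank, computed from its call structure. Suppose that the strategy may add any *measures*, that is, auxiliary functions from one list to basic values that call only one another. If the goal has arbitrarily long counterexamples, the least nesting depth of difference predicates in a certified removal is exactly the rank. With a smaller depth $d$ and clauses of size $s$, a certified refutation requires a counterexample of length $O((d+1)s)$. Every finite rank occurs, and selection sort has infinite rank. For one explicit family of programs and goals, the bounds hold against arbitrary auxiliary functions. Without certification, depth 1 gives an equisatisfiable removal for every pipeline program.

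## 1 Introduction

Many questions about programs can be expressed as the satisfiability of a set of *Constrained Horn Clauses* (CHCs). When a program works on lists or trees, its clauses contain variables that range over *Algebraic Data Types* (ADTs), and solvers designed for arithmetic often fail on them. One remedy is to transform the clauses until only integers and booleans remain [2].

De Angelis, Fioravanti, Pettorossi and Proietti [1] strengthen this approach with the *differential replacement* rule. The rule moves part of a clause body into the definition of a *difference predicate*, which serves as a lemma. That definition must be freed of ADTs in turn, possibly by further difference predicates. The transformation is sound, but it may create spurious counterexamples. The main addition of [1] to its conference version is a pair of conditions, (E) and (F), that exclude this possibility. Their tool AdtRem checks these conditions before it declares a property invalid. We call a transformation that meets them *certified*.

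In the experiments of [1], an invalid property was refuted whenever the removal algorithm terminated. The failures of termination might therefore be attributed to the strategy, or to a lack of auxiliary functions such as the catamorphisms of later work [3, 4]. The authors ask for classes of clauses on which a sound and complete removal algorithm terminates.

We show that some failures cannot be repaired by a better strategy or by auxiliary functions. Throughout, the rules use only those totality and functionality properties which, in the words of [1], hold by construction. Our contributions are the following.

1. We assign a *rank* to each predicate of a *pipeline program*, and we consider goals that constrain the length of its output. Allow any auxiliary *measures*, a class that includes nonlinear list catamorphisms. For goals with arbitrarily long counterexamples, the rank is the optimal nesting depth of a certified removal (Corollary 1). Within this class, and for these rules and conditions, this answers the question above.
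2. Below the rank, a certified refutation with depth $d$ and clause size $s$ exists only if the goal has a counterexample of length $O((d+1)s)$ (Theorem 2). For problems with a bound written in binary, each additional level of nesting can thus save an exponential amount of space.
3. For a family of programs that count their own steps, and goals that mention the count, the bound holds against arbitrary auxiliary functions (Theorem 3). For pipeline programs in general, the restriction to measures cannot be dropped (Proposition 1).

Section 2 compares two sorting programs. Section 3 recalls the rules and defines certified derivations. Section 4 introduces ranks and proves the upper bounds, and Section 5 proves the lower bound. Section 6 treats arbitrary auxiliary predicates, and Section 7 discusses related work.

## 2 A Motivating Example

Here are insertion sort and selection sort, each with an inner loop that traverses the whole list.

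```
ins(A,[],[A]).
ins(A,[H|T],[A|Z]) :- A=<H, ins(H,T,Z).
ins(A,[H|T],[H|Z]) :- A>H,  ins(A,T,Z).
isort([],[]).
isort([H|T],Y) :- isort(T,Z), ins(H,Z,Y).

sel(A,[],A,[]).
sel(A,[H|T],B,[H|Z]) :- A=<H, sel(A,T,B,Z).
sel(A,[H|T],B,[A|Z]) :- A>H,  sel(H,T,B,Z).
ssort([],[]).
ssort([H|T],[B|Y]) :- sel(H,T,B,Z), ssort(Z,Y).
```

Let `len` compute the length of a list, and let `p` be either sorting predicate. The false conjecture that the result always has fewer than $n$ elements is expressed by the goal

```
false :- N>=n, len(X,M), p(X,Y), len(Y,N).
```

Define `new(M,N)` by the three atoms of this goal. For insertion sort, unfolding gives the recursive clause

```
new(M,N) :- M=M1+1, len(T,M1), isort(T,Z), ins(H,Z,Y), len(Y,N).
```

We introduce `diff(H,K,N) :- ins(H,Z,Y), len(Y,N), len(Z,K)`, replace the last two atoms of the clause by `len(Z,K), diff(H,K,N)`, and fold:

```
new(M,N) :- M=M1+1, new(M1,K), diff(H,K,N).
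```

Unfolding and folding then remove the lists from `diff`. All these steps are certified, and their number does not depend on $n$.

For selection sort we get instead

```
new(M,N) :- M=M1+1, N=N1+1, len(T,M1), sel(H,T,B,Z), ssort(Z,Y), len(Y,N1).
```

Conditions (E) and (F) allow a consumer of a list to be detached from its producer, but only by moving the consumer into a difference predicate. Here the consumer is the recursive call. If we detach it, the same problem reappears one level deeper. If we keep unfolding it, `sel` atoms accumulate.

This observation is not yet a proof. A strategy may insert new calls, replace `len` by an injective encoding of lists, merge equal calls, or delete calls that have become useless. We will show that none of this helps: whatever measures are added, a certified refutation with clause size $s$ and depth $d$ satisfies $3(d+1)s\ge n$.

## 3 Constrained Horn Clauses and Their Transformation

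A *constraint* is a quantifier-free formula over linear integer arithmetic and booleans. Integers and booleans are the *basic types*. A *clause* has the form $H\leftarrow c,G$, where $c$ is a constraint, $G$ is a conjunction of atoms, and $H$ is an atom or *false*. In the latter case the clause is a *goal*. Terms of basic type in atoms are variables. A clause *has basic types* if all arguments of its atoms do. We write $M(P)$ for the least model of the definite clauses of $P$.

Every predicate of the initial set $P_0$ has designated inputs and outputs, separated by a semicolon, and denotes a total function in $M(P_0)$. A conjunction $F(X;Y)$ of atoms with such predicates is *well moded* if its outputs $Y$ are distinct variables and its atoms can be ordered so that no output occurs in an input of the same or an earlier atom. Here $X$ denotes the remaining variables.

### 3.1 The transformation rules

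A *level mapping* $\ell$ assigns natural numbers to predicates so that, in each clause of $P_0$, no body atom has a higher level than the head. We place *false* above all levels. A *transformation sequence* $P_0\Rightarrow\dots\Rightarrow P_t$ uses the following rules of [1].

- **R1 (Definition).** Add a *definition* $L\leftarrow c_0,B$, where $L$ has a *new* predicate and $B$ uses predicates of $P_0$. The level of $L$ is the highest level in $B$.
- **R2 (Unfolding).** Resolve an atom whose predicate is in $P_0$ against the clauses of $P_0$, and keep the resolvents with satisfiable constraints.
- **R3 (Folding).** Rewrite $H\leftarrow c,B\vartheta,G$ to $H\leftarrow c,L\vartheta,G$, where $L\leftarrow c_0,B$ is a definition, $c$ entails $c_0\vartheta$, and $\ell(H)\ge\ell(L)$.
- **R4 (Deletion).** Delete a clause whose constraint is unsatisfiable.
- **R5 (Functionality).** Merge two atoms with the same predicate of $P_0$ and the same inputs, whose outputs differ by a renaming. Corresponding ADT variables are identified, and corresponding basic variables are equated in the constraint.
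- **R6 (Totality).** Delete a well-moded conjunction whose outputs occur nowhere else in the clause.
- **R7 (Differential replacement).** Rewrite $H\leftarrow c,F(X;Y),G$ to $H\leftarrow c,R(I;W),L,G$. Here $L\leftarrow c_0,F(X;Y),R(I;W)$ is a definition, $F$ and $R$ are well moded, $W$ is fresh, $c$ entails $c_0$, and $\ell(H)>\ell(L)$.

In [1], rules R5–R7 are phrased for total or functional conjunctions, and these properties are taken to hold by construction. The formulation above makes that reading explicit, with conjunctions merged one atom at a time. Our lower bounds do not cover rules that may invoke an arbitrary true statement of totality or functionality, which could be as hard to prove as the conjecture itself.

Let $\mathcal M$ be the least model of the definite clauses of $P_0$ together with all definitions of the sequence. The conditions of [1] are as follows.

- **(U)** Every definition used for folding is, at some step, unfolded at an atom that has the level of its head.
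- **(E)** In R3, $\vartheta$ maps the *local* variables of the definition, that is, those not in $L$, to distinct variables that do not occur in $H$, $c$, $G$ or $L\vartheta$.
- **(F)** In R7, the arguments of $L$ are exactly the basic variables of $F$ and $R$. Moreover:
  - (F1) in $\mathcal M$, the arguments of $L$ that belong to $Y$ are determined by the others;
  - (F2) no variable of $Y$ occurs in $I$ or $c_0$;
  - (F3) no ADT variable of $Y$ occurs in $H$, $c$ or $G$.

We use the following results.

**Fact 1** ([1], Theorems 1, 2 and 6, and Lemma 2). *If* (U) *holds, then $\mathcal M\subseteq M(P_t)$, and the satisfiability of $P_t$ implies that of $P_0$. If all steps fulfil* (E) *and* (F), *then the satisfiability of $P_0$ implies that of $P_t$.*

### 3.2 Certified derivations

Each clause of $P_t$ has a *history*: the sequence of clauses through which it descends from a definition or from a clause of $P_0$. The clause is *certified* if the steps of its history fulfil (E) and (F).

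A *derivation* is a finite tree. Each node carries a clause of $P_t$ and a valuation that satisfies its constraint. For each body atom, the node has a child whose head has the same ground value. The edge to that child is a *difference edge* if the atom was introduced as the atom $L$ of rule R7.

**Definition 1.** A derivation is *certified* if all its clauses are certified and have basic types. Its *depth* is the largest number of difference edges on a branch. The *width* of a transformation sequence is the largest number of symbols in any of its clauses, with each numeral counted as one symbol.

A certified derivation of *false* is the evidence on which AdtRem answers "unsat" [1, Section 8.1]. The clauses outside the derivation need not be certified. Levels never increase along a branch, and they decrease at difference edges. Hence the depth is at most the number of levels used in $P_0$.

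**Definition 2.** A *removal* is a transformation sequence that satisfies (U) and in which the goals of $P_t$, and all clauses on which they depend, have basic types. It is *certified* if all these clauses are. Its *depth* is the largest depth of a derivation of *false*, or 0 if there is none.

A *solution* of a clause is a valuation that makes its body true in $\mathcal M$. We need the completeness argument of [1] in a form that keeps track of solutions.

**Lemma 1.** *In a certified derivation, every clause in the history of every node can be given a solution, so that the last clause receives the valuation of the node and the following holds. Let $C'$ be obtained from $C$ in one step, and let $v'$ and $v$ be their solutions. For* R2 *and* R5, *$v=v'\circ\vartheta$, where $\vartheta$ is the substitution applied. For* R3, R6 *and* R7, *$v$ and $v'$ differ only on variables that the step removes.*

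*Proof.* We use induction on the derivation. For each child, the first clause of the history is true in $\mathcal M$ and has a solution, so the head of the child is true in $\mathcal M$. Thus the valuation of the node is a solution. We now go backwards through its history.

The cases R2 and R5 are immediate. For R6, evaluate the deleted conjunction. For R3, the atom $L\vartheta$ is true, so its definition has a solution with the same head. By (E), we may copy from that solution the values of the local variables.

For R7, evaluate $F$ on $v'(X)$. By (F2), $c_0$ and $R$ remain true, so $L$ holds of the computed outputs. By (F1), the computed basic outputs are those given by $v'$. By (F2) and (F3), the other outputs do not occur in $C'$. ∎

A *state* $(C,v)$ is a clause in the history of a node, together with this solution. No rule unfolds or deletes an atom with a new predicate. Hence such an atom, if it occurs in a state, has basic types and corresponds to a child of the node. The first state of that child consists of the definition of the predicate and a solution with the same head value.

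## 4 Pipeline Programs and Their Rank

Until Section 6, the only ADT is the type of integer lists. The length of a list $x$ is written $|x|$.

**Definition 3.** A *pipeline program* defines an ordered finite set of predicates $p(U,X;V,Y)$, where $X,Y$ are lists and $U,V$ are tuples of basic type. For each $p$ we require:

1. There is a constant $\delta_p\ge0$ such that $p(U,X;V,Y)$ implies $|Y|=|X|+\delta_p$.
2. There is a word $\sigma(p)=q_1\cdots q_r$, which contains $p$ and otherwise only earlier predicates, such that every clause for $p$ has one of the forms

$$p(U,[\,];V,[\bar y])\leftarrow c,$$

$$p(U,[x|Z_0];V,[\bar y|Z_r])\leftarrow c,\ q_1(U_1,Z_0;V_1,Z_1),\ \dots,\ q_r(U_r,Z_{r-1};V_r,Z_r).$$

Here $x$ is a basic variable and $\bar y$ is a possibly empty sequence of basic variables. The $Z_i$ are distinct variables, and no variable is repeated within a body atom. We let $\delta=\max_p\delta_p$.

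**Definition 4.** If $p$ occurs in $\sigma(p)$ at a position other than the first, then $\mathrm{rank}(p)=\infty$. Otherwise $\sigma(p)=p\,q_2\cdots q_r$, and

$$\mathrm{rank}(p)=\max\{0,\ 1+\mathrm{rank}(q_2),\ \dots,\ 1+\mathrm{rank}(q_r)\}.$$

*Example 1.* The predicates `ins` and `sel` have rank 0, `isort` has rank 1, and `ssort` has infinite rank. The predicate `reverse` of [1], defined by means of `snoc`, has rank 1. In the following program $r_k$ has rank $k$, and $\delta=1$.

$$\begin{aligned}
&r_k(A,[\,];[A]) && (k\ge0)\\
&r_0(A,[H|T];[H|Z])\leftarrow r_0(A,T;Z)\\
&r_k(A,[H|T];Y)\leftarrow r_k(A,T;Z),\ r_{k-1}(H,Z;Y) && (k\ge1)
\end{aligned}$$

**Definition 5.** A *measure* is a predicate with at most one list argument, which must be an input. The body of each of its clauses contains only measures, and no list variable that is absent from the head.

Measures include the list catamorphisms of [3], with parameters and nested catamorphisms, as well as left folds and all computable total functions on integers. In particular, let $\mathit{pair}$ be an injective function from $\mathbb Z^2$ to the positive integers, defined by clauses with basic types. Then the following measure is injective:

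$$\mathit{code}([\,];K)\leftarrow K=0,\qquad \mathit{code}([H|T];K)\leftarrow \mathit{code}(T;K'),\ \mathit{pair}(H,K';K).$$

We consider goals of the form

$$G_p:\qquad \mathit{false}\leftarrow c,\ \mathit{len}(X;M),\ p(U,X;V,Y),\ \mathit{len}(Y;N).$$

A measure $\mu\in\{\mathit{len},\mathit{code}\}$ is *adequate* if, for each predicate $q(U,X;V,Y)$ of the program, the values of $U$ and $\mu(X)$ determine $V$ and $\mu(Y)$. The measure $\mathit{code}$ is always adequate.

**Theorem 1 (Upper Bounds).** *Let $P_0$ consist of a pipeline program, the measures $\mathit{len}$, $\mathit{pair}$ and $\mathit{code}$, and a goal $G_p$.*

1. *If $\mathrm{rank}(p)$ is finite, there is a removal of depth at most $\mathrm{rank}(p)$ in which all steps fulfil* (E) *and* (F).
2. *Whatever the rank, there is a removal of depth at most 1 that fulfils* (F) *and whose result is equisatisfiable with $P_0$.*

*The steps do not depend on $c$. If $\mathit{len}$ is adequate, then $\mathit{code}$ is not needed.*

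*Proof.* (1) We may assume that $p$ depends on all other predicates of the program. Let $\mu=\mathit{len}$ if the rank is 0 or $\mathit{len}$ is adequate, and $\mu=\mathit{code}$ otherwise. Give level 0 to the measures and level $\mathrm{rank}(q)+1$ to each program predicate $q$. Introduce

$$D_q:\qquad \mathit{new}_q(U,M,V,N)\leftarrow q(U,X;V,Y),\ \mu(Y;N),\ \mu(X;M).$$

Unfold $q$, and then unfold the $\mu$ atoms as long as their list arguments are not variables. The base clauses yield clauses with basic types. Each recursive clause yields

$$\mathit{new}_q(\dots)\leftarrow c',\ \Pi,\ \mu(Z_0;K_0),\ q_1(U_1,Z_0;V_1,Z_1),\dots,q_r(U_r,Z_{r-1};V_r,Z_r),\ \mu(Z_r;K_r),\tag{$*$}$$

where $\Pi$ is a conjunction of $\mathit{pair}$ atoms. For $j=r,\dots,2$, apply R7 with the definition $D_{q_j}$, taking

$$F=\big(q_j(U_j,Z_{j-1};V_j,Z_j),\ \mu(Z_j;K_j)\big),\qquad R=\mu(Z_{j-1};K_{j-1}).$$

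The level condition holds because $q_j$ has smaller rank than $q$. Adequacy gives (F1), and (F2) and (F3) hold by inspection. Since $q_1=q$, the three remaining atoms with lists can be folded with $D_q$, and (E) holds.

If $\mu=\mathit{code}$, use R7 to replace each $\mathit{len}$ atom of the goal by a $\mathit{code}$ atom. The definition required is $\mathit{conv}(K,N)\leftarrow \mathit{len}(Y;N),\mathit{code}(Y;K)$, and it loses its list when we unfold both atoms and fold. Finally, fold the goal with $D_p$.

Condition (U) holds. Each difference edge below $\mathit{new}_p$ lowers the rank, and $\mathit{conv}$ is used only when the rank is positive. This gives the bound on the depth.

(2) Take an adequate $\mu$ and give level 1 to all program predicates. Proceed as before, except on the clauses $(*)$. There we apply R7 once, with $F=\mu(Z_r;K_r)$. The conjunction $R$ consists of $\mu(Z_j;K'_j)$ for $1\le j\le r$ and $\mu(Z_j;K_j)$ for $1\le j<r$.

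In the definition used by this step, R5 merges the two atoms on each $Z_j$ and yields $K_j=K'_j$. We fold each remaining atom with $\mathit{range}(K)\leftarrow\mu(Z;K)$, whose own list is removed by one unfolding and one folding. In the main clause, we fold each $q_j$ together with $\mu(Z_{j-1};K_{j-1})$ and $\mu(Z_j;K'_j)$, using $D_{q_j}$. Only these last steps may violate (E).

The resulting clause is nevertheless true in $\mathcal M$. Given a solution, choose a list $Z_0$ with measure $K_0$, which exists because the atom $\mathit{new}_{q_1}$ is true. Run $q_1,\dots,q_r$ on it with the inputs $U_j$. By adequacy and induction on $j$, the outputs are $V_j$ and a list with measure $K_j$. So $(*)$ has a solution with the same head, and this head is true. Thus, if $P_0$ is satisfiable, $\mathcal M$ is a model of $P_t$. The converse follows from Fact 1. ∎

## 5 The Lower Bound

**Theorem 2 (Lower Bound).** *Let $P_0$ consist of a pipeline program, any finite set of measures that includes $\mathit{len}$, and a goal $G_p$ in which $N$ occurs in $c$. Consider a transformation sequence of width $s$, under any level mapping. If it has a certified derivation of false of depth $d<\mathrm{rank}(p)$, then $G_p$ has a solution with*

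$$|X|\le(\delta+3)(d+1)\,s .$$

To prove the theorem, we fix such a derivation and its states. We first identify sequences of calls that no certified step can discard. Then we follow one such sequence down the derivation.

### 5.1 Observed lists and chains

A list term either ends in a variable, its *tail*, or is *closed*. A *program atom* is a body atom whose predicate belongs to the pipeline program. We view it as an edge from the tail of its input list to the tail of its output list, with an endpoint missing if that list is closed. A clause is a *forest* if this graph has no directed cycle and no variable is the output tail of two program atoms.

The *cone* of a list variable $Z$ consists of:

- the program atoms whose input tail is reachable from $Z$, where $Z$ is reachable from itself;
- the measure atoms whose list variable is reachable from $Z$;
- the measure atoms without a list variable.

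A basic variable is *visible* if it occurs in the head, in the constraint, or in an atom with a new predicate.

**Definition 6.** A list variable $Z$ is *observed* in the state $(C,v)$ if $|w(Z)|=|v(Z)|$ for every valuation $w$ that agrees with $v$ on the visible variables and satisfies the cone of $Z$ in $\mathcal M$. If $C$ is a forest, a *chain* is a nonempty directed path of program atoms that ends in an observed variable.

The output length of a program atom determines its input length. Therefore every variable on a chain is observed, and every nonempty subpath of a chain is a chain.

The *input length* of a program atom is the length of its input list under $v$. Let $\Delta=(\delta+1)s$. Within a connected component of the graph, the lengths of any two list arguments or tails differ by at most $\Delta$. Indeed, along a simple path each atom contributes at most $\delta$, and each explicit list cell contributes 1.

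A chain is *long* if one of its atoms has input length greater than $\Delta+s$. In that case all list arguments and tails in its component have more than $s$ elements, so none of these arguments is closed.

**Lemma 2 (Chains Survive).** *If a state has a long chain, then its clause is not the last of its history, and the next step has one of the following effects.*

1. *An atom of the chain, with predicate $q$, is unfolded. The next state has the chain in which this atom is replaced by the calls $\sigma(q)$.*
2. *The whole chain passes to the next state, or to the first state of a child.*
3. *A nonempty suffix passes over a difference edge and is a chain in the first state of a child. The remaining prefix, if any, is a chain in the next state.*

*Atoms that pass from one state to another keep their predicates and input lengths.*

*Proof.* The last clause of a history has basic types, so the given state $(C,v)$ has a successor $(C',v')$. Let $Z$ be the last variable of the chain. We consider each rule in turn.

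*Rules R2 and R5.* Unification with a clause head never identifies two list variables of $C$. This is because a measure has at most one list argument, while the two list arguments of a program atom or head do not share a tail. Unification may rename a variable, extend it by some cells, or bind it to a closed list of at most $s$ elements. The last case cannot occur in the component of a long chain, since $v=v'\circ\vartheta$.

Thus unfolding a program atom in this component uses a recursive clause and subdivides an edge. Unfolding a measure leaves the graph of the component unchanged. In other components, vertices may also disappear. Rule R5 merges two measure atoms, or two edges with the same input. In every case $C'$ is a forest, and the chain becomes a path as in (1) or (2). If R5 deletes an atom of the chain, its twin takes its place.

Let $Z'$ be the tail of $Z\vartheta$. Suppose that $w'$ agrees with $v'$ on the visible variables of $C'$ and satisfies the cone of $Z'$. Then $w'$ satisfies the constraint of $C'$, and $w=w'\circ\vartheta$ agrees with $v$ on the visible variables of $C$. For each atom in the cone of $Z$, the cone of $Z'$ contains its instance, or its twin, or all atoms obtained by unfolding it. Hence $w$ satisfies the cone of $Z$. It follows that $|w(Z)|=|v(Z)|$, and so $|w'(Z')|=|v'(Z')|$. Thus $Z'$ is observed.

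*Rule R6.* Let $F$ be the deleted conjunction. Its outputs are not visible and occur only in $F$. If an atom of the chain were in $F$, then so would be all later ones, and $Z$ would be an output of $F$. We could then lengthen $v(Z)$ and re-evaluate the atoms of $F$ that follow its producer. This would satisfy every atom except that producer, which is not in the cone of $Z$. Since $Z$ is observed, this is impossible.

So the path is present in $C'$. A valuation that satisfies the cone of $Z$ in $C'$ can be made to satisfy its cone in $C$ by evaluating $F$. This changes neither $Z$ nor a visible variable. Hence $Z$ remains observed.

*Rule R3.* The atom $L\vartheta$ has basic types, so all list variables of $B$ are local. By (E), we may identify the local variables with their images. They are not visible and do not occur outside $B\vartheta$. Hence both $C'$ and the definition are forests, and the chain lies entirely inside or entirely outside $B\vartheta$.

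Suppose that it lies outside. Take a valuation that agrees with $v'$ on the visible variables and satisfies the cone of $Z$ in $C'$. Reset the local variables to their values under $v$. The variables of $L\vartheta$ are visible, so this makes $B\vartheta$ true, and the cone of $Z$ in $C$ is satisfied. Hence $Z$ is observed in $C'$.

Suppose that it lies inside. Let $u$ be any valuation that gives $L$ the value $v(L\vartheta)$ and satisfies the cone of $Z$ in the definition. Change $v$ to $u$ on the local variables. The result agrees with $v$ on the visible variables and satisfies the cone of $Z$ in $C$. Therefore $|u(Z)|=|v(Z)|$. This applies in particular to the solution in the first state of the child. It follows that $Z$ has the same length there and is observed there. The same argument applies to each variable of the chain.

*Rule R7.* The conjunction $R$ is well moded and has fresh outputs, so adding it to $C$ gives a forest $C^+$. The graphs of $C'$ and of the definition are subgraphs of this forest. By (F2) and (F3), the list outputs of $F$ occur only in $F$. Thus a directed path that enters $F$ stays in $F$, and the atoms of the chain that lie in $F$ form a suffix. Recall that all basic variables of $F$ and $R$ are arguments of $L$.

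Suppose that the suffix is nonempty. Let $u$ agree with $v'$ on the arguments of $L$ and satisfy the cone of $Z$ in the definition. Change $v$ to $u$ on the list variables reachable from $Z$. These variables occur only in $F$, so the result satisfies the cone of $Z$ in $C$. Therefore $|u(Z)|=|v(Z)|$. The same holds for the output of each atom of the suffix. As in the previous case, the suffix is a chain with the same input lengths in the first state of the child.

Suppose that the prefix is nonempty, and let $Z_0$ be its last variable. Then $Z_0$ is observed in $C$ and is not an output of $F$. Let $w'$ agree with $v'$ on the visible variables of $C'$ and satisfy the cone of $Z_0$ in $C'$. We must show that $|w'(Z_0)|=|v'(Z_0)|$.

The valuation $w'$ may satisfy only a part of $R$, so (F1) cannot be applied to it directly. Let $S$ be the set of list variables reachable from $Z_0$ in $C^+$. Define $h$ to be $w'$ on $S$ and $v'$ elsewhere. Since $C^+$ is a forest and measures have at most one list argument, each atom of $R$ has either all or none of its list variables in $S$. An atom of the first kind is in the cone of $Z_0$ in $C'$, so it is true under $w'$. An atom of the second kind is true under $v'$. The two valuations agree on the basic variables of $R$. Hence $h$ satisfies $R$. It also satisfies $c_0$ and $L$, as $v'$ does.

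Now evaluate $F$ on $h(X)$. By (F1), as in Lemma 1, its basic outputs are those given by $v'$, and hence those given by $w'$. Let $w$ be $w'$ with the list outputs of $F$ set to the computed values. Consider an atom in the cone of $Z_0$ in $C$. If it belongs to $F$, its list variables are in $S$, so it is true under $w$. Otherwise it belongs to the cone in $C'$ and is unaffected by the change. Since $Z_0$ is observed in $C$,

$$|w'(Z_0)|=|w(Z_0)|=|v(Z_0)|=|v'(Z_0)|.\qquad ∎$$

### 5.2 Forcing a difference edge

We use the convention $\infty-1=\infty$.

**Lemma 3.** *Suppose that a state has a chain consisting of one atom, with a predicate $q$ of positive rank and with input length $m>(\delta+3)s$. Then some state, separated from it by at least one difference edge on a branch, has a one-atom chain whose predicate has rank at least $\mathrm{rank}(q)-1$ and whose input length is at least $m-(\delta+2)s$.*

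*Proof.* We follow the chain by Lemma 2 and maintain in it a distinguished $q$-atom, the *leader*. There are two cases.

*Case 1: $q$ occurs in $\sigma(q)$ at a position other than the first.* We keep the leader at the end of the chain. When it is unfolded, that occurrence of $q$ becomes the leader, and we drop the atoms after it. The chain gains at least one atom. Unfolding any other atom does not shorten the chain. When a suffix passes over a difference edge, it contains the leader. We then follow the leader and stop.

*Case 2: otherwise.* The word $\sigma(q)$ begins with $q$ and contains some $q'\ne q$ of rank $\mathrm{rank}(q)-1$. We keep the leader at the beginning of the chain. Each unfolding of the leader adds a $q'$-atom. Unfolding a $q'$-atom does not reduce the number of $q'$-atoms, because $\sigma(q')$ contains $q'$. If a suffix that contains the leader or a $q'$-atom passes over a difference edge, we follow that atom and stop. If any other suffix passes, we stay with the prefix.

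In both cases, after $j$ unfoldings of the leader the chain has more than $j$ atoms. They are distinct atoms of one clause, so $j<s$. Each of these unfoldings lowers the input length of the leader by at most 1. This length therefore stays above $m-s>\Delta+s$. Thus the chain stays long, and Lemma 2 continues to apply.

The derivation and its histories are finite, so we must eventually stop. At that point the input length of the atom that we follow is within $\Delta$ of that of the leader. Hence it is at least $m-s-\Delta=m-(\delta+2)s$. ∎

*Proof of Theorem 2.* Let $(G_p,v)$ be the first state of the root. The goal is a forest. The variable $Y$ is observed, because its cone contains $\mathit{len}(Y;N)$ and $N$ is visible. So the $p$-atom is a chain.

Suppose that $|v(X)|>(\delta+3)(d+1)s$. Since $d<\mathrm{rank}(p)$, we can apply Lemma 3 successively $d+1$ times. This gives a branch with at least $d+1$ difference edges, a contradiction. ∎

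### 5.3 Consequences

**Corollary 1 (Optimal Depth).** *Let $P_0$ be as in Theorem 2, and suppose that $G_p$ has solutions with arbitrarily long $X$. If $\mathrm{rank}(p)=\infty$, there is no certified removal. Otherwise every certified removal has depth at least $\mathrm{rank}(p)$. This depth is attained if $\mathit{code}$ is among the measures or $\mathit{len}$ is adequate.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take a certified removal. Replace the head of the goal by $\mathit{ans}(N)$, where $\mathit{ans}$ is a fresh predicate above all levels. Every step remains legal and certified steps remain certified, since the argument of $\mathit{ans}$ always occurs in the constraint.

By Fact 1, $\mathit{ans}(n)$ has a derivation for arbitrarily large $n$. These derivations are certified, and their depths are bounded by the number of levels. The solution that Lemma 1 assigns to the first state of the root has $N=n$. If the depth is below the rank, the proof of Theorem 2 bounds $|X|=n-\delta_p$ for this solution, which is impossible for large $n$. ∎

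*Example 2.* Let $c$ be $N\ge n$. For the predicate $r_k$ of Example 1, with $k\ge1$, there is a certified refutation of depth at most $k$ whose width is independent of $n$. At any depth below $k$, Theorem 2 gives

$$s\ge\frac{n-1}{4k},$$

which is exponential in the number of digits of $n$.

For fixed $k$, this bound is tight up to a constant factor. Unfold $\mathit{len}(X;M)$ until $X$ is a closed list of length $n-1$, then repeatedly unfold the first pending call, and finally unfold the remaining $\mathit{len}$ atom. No list element is duplicated, so this gives a refutation of depth 0 and width $O(n)$. Thus $k-1$ levels of difference predicates save at most a constant factor in width over plain unfolding, whereas $k$ levels make the width constant.

For selection sort we have $\delta=0$ and infinite rank, so $3(d+1)s\ge n$ at every depth $d$. There is no certified removal, although Theorem 1 gives an equisatisfiable removal of depth at most 1.

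## 6 Arbitrary Auxiliary Predicates

We now let $P_0$ contain any further predicates that denote total functions. They may use any ADTs, take several lists, return lists, and call the program. For some programs the lower bound is unaffected. For $k\in\mathbb N\cup\{\infty\}$, define:

$$\begin{aligned}
g_k(J,[\,];S,[\,])&\leftarrow S=0\\
g_0(J,[H|T];S,[H'|Z])&\leftarrow H'=H+J,\ S=S_1+1,\ g_0(J,T;S_1,Z)\\
g_k(J,[H|T];S,[H|Y])&\leftarrow S=S_1+S_2+1,\ g_k(J,T;S_1,Z),\ g_{k-1}(S_1,Z;S_2,Y)\qquad(0<k<\infty)\\
g_\infty(J,[H|T];S,[H|Y])&\leftarrow J'=J+1,\ S=S_1+S_2+1,\ g_0(J,T;S_1,Z),\ g_\infty(J',Z;S_2,Y)
\end{aligned}$$

The predicate $g_k$ and those it depends on form a pipeline program with $\delta=0$, and $g_k$ has rank $k$. We call $J$ the *tag* and $S$ the *counter* of an atom. For each predicate, the counter is a strictly increasing function of the input length. In particular, $\mathit{len}$ is adequate.

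**Theorem 3.** *Let $P_0$ consist of the program for $g_k$, the predicate $\mathit{len}$, arbitrary auxiliary predicates, and a goal $G_{g_k}$ whose counter occurs in $c$.*

1. *If a sequence of width $s$ has a certified derivation of false of depth $d<k$, then the goal has a solution with $|X|\le3(d+1)s$.*
2. *Suppose that the goal has solutions with arbitrarily long $X$. For finite $k$, the least depth of a certified removal is $k$. For $k=\infty$, there is no certified removal.*

*Proof.* (1) Clauses need no longer be forests. We redefine a chain as a nonempty directed walk of program atoms, possibly with repetitions, in which every counter is visible. The program atom of the goal is such a chain. We check that Lemma 2 still holds.

- For R2 and R5, visible variables stay visible. The counters of new calls occur in the constraint, and R5 makes the counter of the twin visible. Each list argument on the resulting walk has at least $s$ elements. Hence it is not closed, and consecutive atoms still share a tail.
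- Rule R6 cannot delete an atom that has a visible output.
- For R3, Condition (E) places the walk entirely inside or entirely outside the folded conjunction. If it is inside, its visible variables correspond to arguments of $L$.
- For R7, Condition (F3) shows that the atoms in $F$ form a suffix. Their basic variables are arguments of $L$.

In the last two cases, the visible variables of the atoms that pass to a child are visible there and have the same values. Counters determine input lengths, so these are preserved too.

The proof of Lemma 3 used the absence of cycles only to conclude that $j<s$ after $j$ unfoldings of the leader. We now obtain this from the tags.

For a leader $g_i$ with $i$ finite, each unfolding creates a $g_{i-1}$-atom whose tag is the counter of the new leader. These tags strictly decrease. For a leader $g_\infty$, each unfolding creates a $g_0$-atom, and these tags strictly increase. The tags in question, including the later tags of a $g_\infty$ leader, are visible, so their values are preserved from state to state. Moreover, unfolding a created atom leaves on the chain an atom with the same predicate and tag.

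The clause therefore contains $j$ distinct atoms besides the leader, and $j<s$. The rest of the proofs of Lemma 3 and Theorem 2 is unchanged.

(2) Argue as in Corollary 1, with the head $\mathit{ans}(S)$. For the upper bound, give the auxiliary predicates a common level above all other predicates and apply Theorem 1. ∎

Without the counters, auxiliary predicates can help. The construction below uses the identities $x-x+z=z$ and $x-y+y=x$, which make $x-y+z$ a Mal'cev operation, to exchange a call for a detached copy of it.

**Proposition 1.** *Let $P_0$ be as in Theorem 1 for the program of Example 1. After three fixed auxiliary predicates are added, every goal $G_{r_k}$ has a certified removal of depth at most 2.*

*Proof.* Add the following clauses, which define total functions:

$$\begin{aligned}
\mathit{same}(Z,Z;B)&\leftarrow B=1\\
\mathit{same}(Z,Z';B)&\leftarrow B=0,\ K\ne K',\ \mathit{code}(Z;K),\ \mathit{code}(Z';K')\\
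\mathit{copy}(Z;Z')&\leftarrow B=1,\ \mathit{same}(Z,Z';B)\\
\mathit{mix}(Y_1,Y_2,Y_3;K)&\leftarrow K=K_1-K_2+K_3,\ \mathit{code}(Y_1;K_1),\ \mathit{code}(Y_2;K_2),\ \mathit{code}(Y_3;K_3)
\end{aligned}$$

Give them level 0, and follow the proof of Theorem 1(1) with $\mu=\mathit{code}$. For $i\ge1$, the atoms with lists in the clause $(*)$ for $r_i$ are

$$\mathit{code}(T;K_0),\quad r_i(A,T;Z),\quad r_{i-1}(H,Z;Y),\quad \mathit{code}(Y;N).$$

We treat this clause as follows.

1. By R7, replace $\mathit{code}(Y;N)$ with
$$r_{i-1}(H,Z;Y_2),\ \ \mathit{copy}(Z;Z'),\ \ r_{i-1}(H,Z';Y_3),\ \ \mathit{mix}(Y,Y_2,Y_3;N').$$
These atoms force $Y_2=Y_3$, so $N=N'$ in the definition, and (F1) holds.
2. By R5, identify $Y_2$ with $Y$. By R7, replace $\mathit{mix}(Y,Y,Y_3;N')$ with $\mathit{code}(Y_3;N'')$. By R6, delete $r_{i-1}(H,Z;Y)$.
3. Unfold $\mathit{copy}$. By R7, replace $\mathit{same}(Z,Z';B)$ with $\mathit{code}(Z;K),\mathit{code}(Z';K')$.
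4. Fold with $D_{r_i}$ and $D_{r_{i-1}}$. The two conjunctions now share no list variable, so (E) holds.

In the definition used in step 1, unfold $\mathit{copy}$ and then $\mathit{same}$. Only one resolvent survives, and it identifies $Z'$ with $Z$. Rule R5 now identifies $Y_3$ with $Y_2$. By R7, replace $\mathit{mix}(Y,Y_2,Y_2;N')$ with a $\mathit{code}$ atom on $Y$. Then delete the remaining call to $r_{i-1}$ by R6.

In this clause, and in the other definitions just used for R7, lists occur only as variables in $\mathit{same}$, $\mathit{mix}$ and $\mathit{code}$ atoms. Unfold the first two kinds, merge the $\mathit{code}$ atoms on each variable, and fold with $\mathit{range}$.

The later replacements fulfil (F1) by the two identities and the injectivity of $\mathit{code}$. No replaced atom has a list output, and (F2) holds by inspection. The definition of step 1 has level $i$, and the other definitions used for R7 have level 0, so the level conditions hold. No branch contains more than two difference edges. ∎

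## 7 Related Work and Conclusions

The rules, Conditions (E) and (F), and the argument behind Lemma 1 are taken from De Angelis et al. [1], who build on Tamaki and Sato [5] and on Etalle and Gabbrielli [6]. The construction in Theorem 1(1) extends their treatment of `reverse`, and the coding of lists by integers is classical. Their discussion of the limits of complete removal appeals to undecidability and gives no lower bound for a particular program. Our bounds apply to goals whose status is evident.

Zhu [7] bounds the gain in efficiency that fold/unfold transformations of functional programs can achieve, and derives examples of underivability. Proietti and Pettorossi [8] study the elimination of intermediate variables from logic programs by unfolding and folding. The accumulation of calls seen in Section 2 is a familiar cause of divergence there and in inductive theorem proving [9]. Lemma 2 shows that it persists under certified replacements, even when these introduce new calls and injective measures. The duality between insertion sort as a fold and selection sort as an unfold is also well known [10]. Corollary 1 shows that Conditions (E) and (F) do not respect it.

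Several results show that restricted forms of induction are insufficient. Sun et al. [11] prove that an identity about reversal, sorting and summation cannot be established by induction without lemmas. Oda, Brotherston and Tatsuta [12] show that cuts cannot be eliminated from cyclic proofs. Hetzl and Vierling [13] show that quantifier-free induction does not prove right cancellation for lists. These works concern other calculi and the proof of valid properties. We know of no earlier result that determines the nesting depth needed under (E) and (F), or that bounds the size of certified refutations.

Later methods handle spurious counterexamples differently. The catamorphic abstractions of [3] obtain equisatisfiability by keeping the predicates with ADT arguments next to their erased versions. Catalia [4] checks an abstract counterexample against the original clauses. Our bounds do not restrict either mechanism. They do show that adding such catamorphisms to the rules of [1] cannot lower the depth below the rank.

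The obstacle is the certificate: by Theorem 1(2), the same rules produce an equisatisfiable set at depth at most 1 for every pipeline program. To cover selection sort with measures alone, a completeness theorem must therefore accept steps that (E) or (F) rejects, or use different rules. We leave open the optimal depth for programs that split and join lists, such as mergesort and quicksort, whose clauses are not forests.
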